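# Noise tolerance and steering time of linear systems with convex conic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers an unknown linear system with convex conic constraints, from which finitely many noisy state transitions have been measured. We characterize when such data are informative for reachability, null-controllability and stabilizability. Under conic constraints, the number of steps needed to reach a state is not bounded by any function of the state dimension. Our main result is that it is bounded by a function of the noise tolerance alone. If the data are informative for reachability at relative noise level $\varepsilon$, then any state can be steered to any other in $O(\varepsilon^{-2}\log(1/\varepsilon))$ steps. The constant does not depend on the dimension, the number of measurements or the norm. The bound is sharp, including the logarithm. The proof also gives Hautus tests for controllability and stabilizability of closed convex processes on arbitrary Banach spaces.

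## I. Introduction

Suppose that measurements prove an unknown constrained system to be reachable. How long does it take to reach a state? Without constraints, the Cayley–Hamilton theorem bounds this time by the state dimension. With conic constraints, it can be arbitrarily long even in the plane. A certificate of reachability then gives no prediction horizon and no bound on the size of a transient.

In the informativity framework [2], data certify a property when each system that could have produced them has it. Noisy data from unconstrained systems are treated in, for instance, [3], [4]. Eising and Camlibel [1] brought the framework to conically constrained systems, described as convex processes. Under conditions on the domain and image, they obtained spectral tests for exact data. They pointed out that the reachable set need not be attained in finitely many steps, and they listed noise and stabilization as future work. We will show that the questions of noise and of the number of steps are closely tied.

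Spectral tests for strict convex processes go back to [5], [6], and were extended to classes of nonstrict processes in [7], [8]. These tests are qualitative. They rest on Perron–Frobenius arguments, which find an eigenvector in an invariant cone of the dual process. Such arguments also appear in recent work on infinite trajectories of polyhedral relations [9]. To bound the number of steps, we have to work with a single finite dual trajectory, for which no invariant cone is available.

Closest to the noise margin used here are the distance to uncontrollability of convex processes in [10] and the controllability radii in [11]. For unconstrained systems, [12] bounds the controllability Gramian in terms of that distance and of the controllability index, which enters as a separate parameter. We are not aware of an earlier bound on the steering time of a convex process in terms of such a distance alone.

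There are three contributions:

1. We prove that the worst-case steering time for data that tolerate noise level $\varepsilon$ is of order $\varepsilon^{-2}\log(1/\varepsilon)$. The logarithm of the worst-case transient has the same order (Theorems 6, 9 and 13).
2. We give necessary and sufficient conditions for informativity of noisy data, with no assumption on the domain. For stabilizability we also obtain a decay estimate that is independent of the dimension (Theorems 7 and 9).
3. We prove Hautus tests for closed convex processes on any Banach space, without compactness or interior point assumptions (Theorem 8).

Sections II and III contain the definitions and the problems. Section IV develops the analysis of a given process, and Section V applies it to data. Section VI proves sharpness, and Section VII concludes.

## II. Convex processes

Throughout, $E\neq\{0\}$ is a real Banach space. When data are involved, $E=\mathbb R^n$ with an arbitrary norm. We give $E\times E$ the norm $\max\{\|x\|,\|y\|\}$ and write $\mathbb B$ for its closed unit ball. The dual of $E$ is $E^*$. The bounded real-linear maps $\xi:E\to\mathbb C$ form a complex Banach space $E^*_{\mathbb C}$, with norm $\|\xi\|=\sup_{\|x\|\le1}|\xi(x)|$.

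A *convex process* $H:E\rightrightarrows E$ is a set-valued map whose graph $\operatorname{gr}H$ is a convex cone containing the origin. It is *closed* if its graph is closed, and *strict* if no value $H(x)$ is empty. Its trajectories are the finite or infinite sequences satisfying
$$x_{k+1}\in H(x_k).$$
This class includes all systems $x_{k+1}=Ax_k+Bu_k$ in which $(x_k,u_k)$ is confined to a convex cone.

A state is *feasible* if an infinite trajectory starts there. Following [1], $H$ is *reachable* if each feasible state can be reached from the origin, and *null-controllable* if each feasible state can be steered to the origin. It is *stabilizable* if an exponentially decaying trajectory starts at each feasible state.

For $q\ge1$, we call $H$ *controllable in $q$ steps* if for all $x,x'\in E$ there is a trajectory with $x_0=x$ and $x_q=x'$. This implies the three properties above.

**Example 1.** Let $R$ be the rotation of $\mathbb R^2$ over $\theta\in(0,\pi)$, and consider $x_{k+1}=Rx_k+e_1u_k$ with $u_k\ge0$. The states reachable in $q$ steps form the cone generated by $e_1,\dots,R^{q-1}e_1$. This cone is $\mathbb R^2$ exactly when $(q-1)\theta>\pi$. Five transitions generate the graph. Hence the dimension and the number of measurements together do not bound the steering time.

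## III. Problem formulation

Let $\mathcal D$ be a nonempty finite set of measured transitions $(x,y)$. After scaling we may assume that $\mathcal D\subseteq\mathbb B$, so that noise levels are relative to the largest measurement. The processes consistent with $\mathcal D$ at noise level $\varepsilon>0$ are
$$\Sigma^\varepsilon_{\mathcal D}:=\{H\text{ a convex process}\mid \operatorname{dist}(c,\operatorname{gr}H)<\varepsilon\text{ for all }c\in\mathcal D\}.$$
Thus both states of a pair may be in error, and no relation is assumed between the errors of different pairs. We say that $\mathcal D$ is *informative at level $\varepsilon$* for a property if all members of $\Sigma^\varepsilon_{\mathcal D}$ have it.

**Problem 1.** Characterize informativity at level $\varepsilon$ for reachability, null-controllability and stabilizability.

**Problem 2.** For data that are informative at level $\varepsilon$, determine the number of steps and the size of the transient that steering requires in the worst case.

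In finite dimension, a single controllable process has a finite steering time. The difficulty in Problem 2 is to obtain one bound for all dimensions and all norms.

## IV. Analysis of convex processes

We begin with the simplest obstructions to reachability. A process $G$ is called *modal* if its graph has one of the forms
$$\begin{aligned}
&\{(x,y)\mid \xi(y)\le\lambda\xi(x)\},&&\xi\in E^*\setminus\{0\},\ \lambda\ge0,\\
&\{(x,y)\mid \xi(y)=\lambda\xi(x)\},&&\xi\in E^*_{\mathbb C}\setminus\{0\},\ \lambda\in\mathbb C.
\end{aligned}$$
We call these *one-sided* and *two-sided*. By the Hahn–Banach theorem, the distances from $(x,y)$ to these graphs are, respectively,
$$\frac{\max\{0,\xi(y)-\lambda\xi(x)\}}{(1+\lambda)\|\xi\|}
\qquad\text{and}\qquad
\sup_{\omega}\frac{\operatorname{Re}\big(\omega(\xi(y)-\lambda\xi(x))\big)}{\|\operatorname{Re}(\omega\xi)\|+\|\operatorname{Re}(\omega\lambda\xi)\|},\tag{1}$$
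where $\omega$ ranges over the complex numbers for which the denominator is nonzero. For real $\xi$ and $\lambda$, the second distance is $|\xi(y)-\lambda\xi(x)|/((1+|\lambda|)\|\xi\|)$.

The *margin* of a nonempty bounded set $\mathcal C\subseteq E\times E$ is
$$\rho(\mathcal C):=\inf_{G\text{ modal}}\ \sup_{c\in\mathcal C}\operatorname{dist}(c,\operatorname{gr}G).$$
Restricting the infimum to $|\lambda|\ge1$ defines $\rho_s(\mathcal C)$. Both margins are positively homogeneous, and neither changes if $\mathcal C$ is replaced by $\operatorname{conv}(\mathcal C\cup\{0\})$. Moving each point of $\mathcal C$ by at most $\delta$ changes them by at most $\delta$. If $\mathcal C\subseteq\mathbb B$, then $\rho(\mathcal C)\le\rho_s(\mathcal C)\le1$.

**Lemma 2.** *Let $\mathcal C\subseteq\mathbb B$ and $\rho(\mathcal C)<\varepsilon$. Then some modal process $G$ with $\sup_{c\in\mathcal C}\operatorname{dist}(c,\operatorname{gr}G)<\varepsilon$ is neither reachable nor null-controllable. If $\rho_s(\mathcal C)<\varepsilon$, then some such $G$ is not stabilizable.*

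**Proof.** Take a modal process satisfying the distance bound, with $|\lambda|\ge1$ for the second claim.

Suppose that it is two-sided. If $\xi(E)$ is a line, rescale $\xi$ to be real. If $\lambda$ is then nonreal, the graph is $\ker\xi\times\ker\xi$, and replacing $\lambda$ by $1$ enlarges it. If $\xi(E)=\mathbb C$ and $\lambda$ is real, replacing $\xi$ by $\operatorname{Re}\xi$ enlarges the graph.

We may therefore assume that $\xi$ and $\lambda$ are both real, or that $\xi(E)=\mathbb C$ and $\lambda$ is nonreal. In either case $G$ is strict, so all states are feasible. In the real case the distance is continuous in $\lambda$, uniformly on $\mathbb B$, so we may assume $\lambda\ne0$.

A state with $\xi(x)=-1$ cannot be reached from the origin. Every trajectory starting at it satisfies $|\xi(x_k)|\ge|\lambda|^k$. Both claims follow. ∎

We call $\mathcal C$ *admissible* if it is closed and convex and $0\in\mathcal C\subseteq\mathbb B$. For such a set and $\xi,\xi'\in E^*$, let
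$$h(\xi,\xi'):=\sup_{(x,y)\in\mathcal C}\big(\xi(y)-\xi'(x)\big)\ge0.$$
If $\mathcal C$ generates $\operatorname{gr}H$, then $h(\xi,\xi')=0$ means that $\xi'\in H^-(\xi)$, where $H^-$ is the negative dual process used in [1].

Our aim is to extract an approximate eigenvector from a long, approximate trajectory of $H^-$. To do so we encode the trajectory as a binary form. This is in the spirit of effective positivity theorems for forms, such as [13]. We need the following variant of Bernstein's inequality, in which $\mathbb S$ denotes the Euclidean unit sphere of $\mathbb C^2$.

**Lemma 3.** *Let $d\ge4$ and $r=(32d\log d)^{-1/2}$. Let $\Phi$ be a homogeneous polynomial on $\mathbb C^2$ of degree at most $2d$, with coefficients in a complex Banach space. Suppose that $\|\Phi\|\le\mu$ on $\mathbb S\cap\mathbb R^2$ and $\|\Phi\|\le d\mu$ on $\mathbb S$. Then $\|\Phi(1,z)\|\le3\mu$ for $|z|\le r$.*

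**Proof.** Put $\phi(\theta)=\Phi(\cos\theta,\sin\theta)$ and $\tau=\operatorname{Im}\theta$. Since $|\cos\theta|^2+|\sin\theta|^2=\cosh2\tau\le e^{2\tau^2}$, we have $\|\phi(\theta)\|\le d\mu e^{2d\tau^2}$. This is at most $d^2\mu$ for $|\tau|\le\tau_0:=(\log d/(2d))^{1/2}$.

On the real axis $\|\phi\|\le\mu$. The three lines theorem gives $\|\phi(\theta)\|\le\mu d^{2|\tau|/\tau_0}\le e\mu$ for $|\tau|\le2r$. If $|z|\le r$, then $|\arctan z|\le2r$. By homogeneity, $\|\Phi(1,z)\|\le(1+r^2)^de\mu\le3\mu$. ∎

The next theorem is the main step. Its proof distinguishes three cases because measurement noise is real, and real distances to uncontrollability can exceed complex ones (see [14]).

**Theorem 4.** *There is an absolute constant $c_0$ with the following property. Let $\mathcal C$ be admissible and $q\ge2$. Suppose that $\xi_0,\dots,\xi_q\in E^*$ satisfy*
$$\max_k\|\xi_k\|\ge1,\qquad h(\xi_k,\xi_{k+1})\le3^{-q}\quad(0\le k<q).$$
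*Then $\rho(\mathcal C)\le c_0\sqrt{(\log q)/q}$. If, in addition, $q$ is even and $\|\xi_k\|\le\|\xi_{q/2}\|$ for $k\le q/2$, then the same bound holds for $\rho_s(\mathcal C)$.*

**Proof.** Put $d=2q$ and $\eta=\sqrt{(\log d)/d}$. All constants in $O(\cdot)$ are absolute. As both margins are at most $1$, we may assume that $q$ exceeds a large absolute constant.

*Step 1: a generating form.* For $p=(a,b)\in\mathbb C^2$ define
$$F(p):=\sum_{k=0}^q\binom d{2k}a^{d-2k}b^{2k}\xi_k\in E^*_{\mathbb C}.$$
Let $M$ and $M_{\mathbb R}$ be the maxima of $\|F\|$ on $\mathbb S$ and on $\mathbb S\cap\mathbb R^2$. Cauchy's estimate in $b$ gives
$$\binom d{2k}|a|^{d-2k}|b|^{2k}\|\xi_k\|\le M\qquad(p\in\mathbb S).\tag{2}$$
For $|b|^2=j/d$, the number $\binom dj|a|^{2(d-j)}|b|^{2j}$ is the largest of $d+1$ terms with sum $1$. Hence (2) yields $M\ge(d+1)^{-1/2}$. In particular, $(2/3)^q\le M/d^2$.

Fix $p\in\mathbb S$, and let $P=\partial_a^2F(p)/(d(d-1))$ and $Q=\partial_b^2F(p)/(d(d-1))$. With $w_k(p)=\binom{d-2}{2k}a^{d-2-2k}b^{2k}$, differentiation gives
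$$\ell_p(x,y):=P(y)-Q(x)=\sum_{k=0}^{q-1}w_k(p)\big(\xi_k(y)-\xi_{k+1}(x)\big).\tag{3}$$
The weights are nonnegative for real $p$. Moreover, $|w_k(p)|=w_k(|p|)$ with $|p|:=(|a|,|b|)$, and $\sum_k|w_k(p)|\le(|a|+|b|)^{d-2}\le2^{q-1}$.

Let $u=(-\bar b,\bar a)$, so that $p,u$ is an orthonormal basis. Expand
$$F(p+zu)=\sum_j\binom djz^jF_j,\qquad F_0=F(p).$$
The standard basis vectors of $\mathbb C^2$ are $\bar ap-bu$ and $\bar bp+au$. Substituting them in the symmetric multilinear form of $F$, we obtain
$$P=\bar a^2F_0-2\bar abF_1+b^2F_2,\qquad Q=\bar b^2F_0+2a\bar bF_1+a^2F_2.\tag{4}$$

*Step 2: basic estimates.* Let $\mu=\max\{M_{\mathbb R},M/d\}$. Apply Lemma 3 to $\Phi(z_0,z_1)=F(z_0p+z_1u)$, followed by Cauchy's estimate. Since $1/(dr)=O(\eta)$, we find for $j=0,1,2$ that
$$\|F_j\|=O(\eta^jM)\ \text{ for all }p,\qquad\|F_j\|=O(\eta^j\mu)\ \text{ for real }p.\tag{5}$$
On $\mathcal C$, the numbers $e_k=\xi_k(y)-\xi_{k+1}(x)$ satisfy $e_k\le3^{-q}$, and hence $|e_k|\le2\cdot3^{-q}-e_k$. By (3), this gives $|\ell_p|\le(2/3)^q-\ell_{|p|}$ on $\mathcal C$. By (4) and (5), $\ell_{|p|}$ has norm $O(\mu)$. Thus, on $\mathcal C$,
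$$\ell_p\le M/d^2\ \text{ for real }p,\qquad|\ell_p|=O(\mu)\ \text{ for all }p.\tag{6}$$

For $\xi,\zeta\in E^*_{\mathbb C}$ define $(\xi\wedge\zeta)(x,x')=\xi(x)\zeta(x')-\xi(x')\zeta(x)$, normed by the supremum over $\|x\|,\|x'\|\le1$. Then $\|\xi\wedge\zeta\|\le2\|\xi\|\|\zeta\|$. Choosing $x'$ with $|\zeta(x')|$ close to $\|\zeta\|$ shows that
$$\operatorname{dist}(\xi,\mathbb C\zeta)\le\|\xi\wedge\zeta\|/\|\zeta\|\qquad(\zeta\ne0).\tag{7}$$
Let $W$ be the maximum of $\|F(p)\wedge\overline{F(p)}\|$ on $\mathbb S$.

*Step 3: construction of a modal process.*

**Case 1: $M_{\mathbb R}\ge M/d$.** Choose a real $p$ with $\|F(p)\|=M_{\mathbb R}=\mu$, and let $\xi=F_0/\mu$. This is a real functional of norm one. By (4)–(6),
$$(a^2+\eta)\xi(y)-b^2\xi(x)\le O(\eta)\quad\text{on }\mathcal C.$$
By (1), $\mathcal C$ lies within $O(\eta)$ of the one-sided graph with $\lambda=b^2/(a^2+\eta)$.

In the remaining cases $\mu=M/d$, so $|\ell_p|=O(M/d)$ on $\mathcal C$ for every $p\in\mathbb S$.

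**Case 2: $M_{\mathbb R}<M/d$ and $W\le\eta M^2$.** Choose $p$ with $\|F(p)\|=M$, and $x'$ with $\|x'\|\le1$ and $|F_0(x')|\ge M/2$. Put $g=F_0/F_0(x')$ and $\xi=\operatorname{Re}g$. Then $1\le\|\xi\|\le2$.

Since $(g\wedge\bar g)(x,x')=2i\operatorname{Im}g(x)$, we have $\|g-\xi\|\le2\eta$. Dividing $\ell_p$ by $F_0(x')$ and using (4) and (5) gives
$$|\bar a^2\xi(y)-\bar b^2\xi(x)|=O(\eta)\quad\text{on }\mathcal C.$$
Multiply by a number of modulus one and take real parts. This gives $|s\xi(y)-t\xi(x)|=O(\eta)$ for real $s,t$ with $|s|\le|a|^2$. We choose the multiplier so that $t=|b|^2$ if $|b|^2\ge1/3$, and $s=|a|^2$ otherwise. If $s=0$, we replace it by $\eta$. As $|s|+|t|\ge1/3$, the set $\mathcal C$ lies within $O(\eta)$ of the two-sided graph with $\lambda=t/s$.

**Case 3: $M_{\mathbb R}<M/d$ and $W>\eta M^2$.** Choose $p$ at which $W$ is attained. For $|\omega|=1$ consider
$$\Phi(z_0,z_1)=F(z_0p+\omega z_1u)\wedge F(z_0\bar p+\bar\omega z_1\bar u).$$
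The coefficients of $F$ are real, so $\|\Phi\|\le W$ on $\mathbb S\cap\mathbb R^2$. On $\mathbb S$ we have $\|\Phi\|\le2M^2\le dW$. Hence Lemma 3 applies. As $\omega$ and $z$ vary with $|z|=r$, the pairs $(\omega z,\bar\omega z)$ cover the torus with both radii $r$. Cauchy's estimate in two variables now gives
$$\|F_j\wedge\bar F_l\|=O(\eta^{j+l}W),\qquad0\le j,l\le2.\tag{8}$$

Put $\xi=F_0$ and $\sigma=W/\|\xi\|$. Then $\sigma\ge\eta M$ and $\sigma^2\le2W$. By (7) and (8), for $j=1,2$ we can write $F_j=\gamma_j\bar\xi+R_j$ with $\gamma_j\in\mathbb C$ and $\|R_j\|=O(\eta\sigma)$. Expanding $F_j\wedge\bar F_j$ and using (8) again,
$$|\gamma_j|^2W\le\|F_j\wedge\bar F_j\|+4|\gamma_j|\|\xi\|\|R_j\|+2\|R_j\|^2=O(\eta^2+\eta|\gamma_j|)\,W.$$
Thus $\gamma_j=O(\eta)$. Note also that $M/d\le\eta^2M\le\eta\sigma$. By (4), there are real-linear maps of $\mathbb C$,
$$S_1z=\bar a^2z+\alpha\bar z,\qquad S_2z=\bar b^2z+\beta\bar z,\qquad\alpha,\beta=O(\eta),$$
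such that
$$|S_1\xi(y)-S_2\xi(x)|=O(\eta\sigma)\quad\text{on }\mathcal C.\tag{9}$$
An arbitrarily small change of $\alpha$ makes $S_1$ invertible and preserves (9). Since $\max\{|a|^2,|b|^2\}\ge1/2$, one of $S_1,S_2$ has an inverse of norm at most $4$.

For $|\omega|=1$ we have $\xi\wedge\bar\xi=-2i\operatorname{Re}(\omega\xi)\wedge\operatorname{Im}(\omega\xi)$, and hence $\|\operatorname{Re}(\omega\xi)\|\ge\sigma/4$. The image under $\xi$ of the unit ball is convex, so it contains the open disc of radius $\sigma/4$. We can therefore cancel the error in (9) by moving $x$ or $y$ by $O(\eta)$.

The moved pairs satisfy $\xi(y)=S_1^{-1}S_2\xi(x)$. Take a complex left eigenvector of the real $2\times2$ matrix $S_1^{-1}S_2$. This is a nonzero real-linear map $\pi:\mathbb C\to\mathbb C$ with $\pi S_1^{-1}S_2=\lambda\pi$. Since $\xi$ is onto, $\pi\xi\ne0$. The moved pairs lie in the two-sided graph given by $\pi\xi$ and $\lambda$. This proves the first claim.

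*Step 4: location of $\lambda$.* Assume the additional hypothesis. In each case the chosen point satisfies $\|F(p)\|\ge M/d$. In Case 3 this follows from $2\|F(p)\|^2\ge W>\eta M^2$.

Suppose that $|b|<|a|$, and put $\tau=2|a||b|$. Applying (2) at $(2^{-1/2},2^{-1/2})$ gives $\binom d{2k}\|\xi_k\|\le2^qM$. In particular, $\|\xi_{q/2}\|\le(d+1)2^{-q}M$. The terms of $F(p)$ with $k\le q/2$ thus have total norm at most $(d+1)M((1+\tau)/2)^q$. Each other term has norm at most $M\tau^q$. Therefore
$$\frac1d\le2d\Big(\frac{1+\tau}2\Big)^q=2d\Big(1-\frac{(|a|-|b|)^2}2\Big)^q.$$
So we always have $|b|\ge|a|-O(\eta)$, and in particular $|b|^2\ge1/3$. Each of the three constructions then gives
$$|\lambda|\ge\frac{|b|^2-O(\eta)}{|a|^2+O(\eta)}\ge1-O(\eta).$$
In Case 3 we use here that $|\lambda|$ is at least the smallest singular value of $S_1^{-1}S_2$.

If $|\lambda|<1$, the map $(x,y)\mapsto(x,y/|\lambda|)$ takes the modal graph to one with eigenvalue of modulus one. It moves points of $2\mathbb B$ by $O(\eta)$. Hence $\rho_s(\mathcal C)=O(\eta)$. ∎

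To return from dual trajectories to steering, we use separation and the usual open mapping iteration.

**Lemma 5.** *Let $\mathcal C$ be admissible. Suppose that all $\xi_0,\dots,\xi_N\in E^*$ satisfy*
$$\max_k\|\xi_k\|\le\Theta\sum_{k=0}^{N-1}h(\xi_k,\xi_{k+1}).\tag{10}$$
*If $\|x\|+\|x'\|\le1/(2\Theta)$, there are states $x_0=x,x_1,\dots,x_N=x'$ with all $(x_k,x_{k+1})\in\mathcal C$. If (10) is assumed only for $\xi_0=0$, the same holds for $\|x\|\le1/(2\Theta)$ with $x_N$ left free.*

**Proof.** Define a bounded linear map from $(E\times E)^N$ to $E^{N+1}$ by
$$\Gamma\big((x_k,y_k)_{k=0}^{N-1}\big)=(-x_0,\ y_0-x_1,\ \dots,\ y_{N-2}-x_{N-1},\ y_{N-1}),$$
and give $E^{N+1}$ the sum norm. The support function of $\Gamma(\mathcal C^N)$ at $(\xi_N,\dots,\xi_0)$ is the sum in (10). By separation, the closure of $\Gamma(\mathcal C^N)$ contains the ball of radius $1/\Theta$.

Given $\|v\|\le1/(2\Theta)$, we can thus choose $c_1,c_2,\ldots\in\mathcal C^N$ successively with
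$$\Big\|v-\sum_{i\le j}2^{-i}\Gamma c_i\Big\|\le2^{-j-1}/\Theta.$$
Then $c=\sum_i2^{-i}c_i$ lies in $\mathcal C^N$ and $\Gamma c=v$. Take $v=(-x,0,\dots,0,x')$. For the second claim, omit the last component of $\Gamma$. ∎

For $0<\varepsilon\le1$ define
$$q(\varepsilon):=2\big\lceil\kappa\,\varepsilon^{-2}\log(2/\varepsilon)\big\rceil.$$
Here $\kappa$ is an absolute constant, chosen so large that $c_0\sqrt{(\log q)/q}<\varepsilon$ for $q=q(\varepsilon)$.

**Theorem 6.** *Let $H$ be a convex process whose graph contains an admissible set $\mathcal C$ with $\rho(\mathcal C)\ge\varepsilon>0$. Then $H$ is controllable in $q=q(\varepsilon)$ steps. The trajectory from $x$ to $x'$ can be chosen such that*
$$\max_k\|x_k\|\le2\cdot3^q(\|x\|+\|x'\|).\tag{11}$$

**Proof.** By Theorem 4, every sequence $\xi_0,\dots,\xi_q$ with $\max_k\|\xi_k\|=1$ has $h(\xi_k,\xi_{k+1})>3^{-q}$ for some $k$. Thus (10) holds with $N=q$ and $\Theta=3^q$. Apply Lemma 5 and rescale. ∎

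**Theorem 7.** *Let $H$ be a convex process whose graph contains an admissible set $\mathcal C$ with $\rho_s(\mathcal C)\ge\varepsilon>0$, and let $q=q(\varepsilon/2)$. Then every $x_0\in E$ starts an infinite trajectory with*
$$\|x_k\|\le4(6/\varepsilon)^q(1-\varepsilon/4)^k\|x_0\|.\tag{12}$$

**Proof.** Let $\vartheta=1-\varepsilon/2$ and $\mathcal C'=\{(\vartheta x,y)\mid(x,y)\in\mathcal C\}$. This set is admissible and $\rho_s(\mathcal C')\ge\varepsilon/2$. In this proof, $h$ refers to $\mathcal C'$. Letting $\lambda\to\infty$ in the first formula of (1) gives $h(0,\xi)\ge\varepsilon\|\xi\|/2$.

Let $N\ge q$, $\xi_0=0$ and $\sum_{k<N}h(\xi_k,\xi_{k+1})\le1$. Since $h(0,\xi_{k+1})\le1+\|\xi_k\|$, we have
$$1+\|\xi_{k+1}\|\le(4/\varepsilon)(1+\|\xi_k\|).\tag{13}$$
Let $U=\|\xi_j\|$ be the largest norm among the indices $0,\dots,N-q/2$. If $j<q/2$, then $1+U\le(4/\varepsilon)^{q/2}$ by (13). If $j\ge q/2$, then $U<3^q$. Otherwise the second part of Theorem 4, applied to $\xi_{j-q/2}/U,\dots,\xi_{j+q/2}/U$, would give $\rho_s(\mathcal C')<\varepsilon/2$.

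Using (13) for the last $q/2$ indices, we find that all norms are at most $\Theta:=2(6/\varepsilon)^q$. By homogeneity, (10) holds whenever $\xi_0=0$.

Lemma 5 now gives, from any $x_0$, an $N$-step trajectory $(x_k')$ of the process generated by $\mathcal C'$ with $\|x'_k\|\le2\Theta\|x_0\|$. Then $x_k=\vartheta^kx_k'$ is a trajectory of $H$. Choose $N$ such that $2\Theta\vartheta^N\le(1-\varepsilon/4)^N$ and concatenate these trajectories. ∎

As no step above involves the dimension, we also obtain tests on Banach spaces. For $\lambda\in\mathbb C$ put
$$\mathcal I_\lambda:=\{y-\lambda x\mid(x,y)\in\operatorname{gr}H\}\subseteq E+iE.$$
We say that $H$ *passes the Hautus test at $\lambda$* if the complex linear span of $\mathcal I_\lambda$ is $E+iE$ and, when $\lambda\ge0$, also $\mathcal I_\lambda=E$.

**Theorem 8.** *For a closed convex process $H$ on a real Banach space, the following are equivalent:*

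1. *$H$ is strict and reachable.*
2. *$H$ is controllable in $q$ steps for some $q$.*
3. *$H$ is strict and passes the Hautus test at every $\lambda\in\mathbb C$.*

*Moreover, a strict closed convex process is stabilizable if and only if it passes the Hautus test at every $\lambda$ with $|\lambda|\ge1$.*

**Proof.** Clearly 2 implies 1. A trajectory with $x_0=0$ satisfies $x_N=\sum_{k<N}\lambda^{N-1-k}(x_{k+1}-\lambda x_k)$, so 1 implies 3.

Assume 3, and let $\mathcal C=\operatorname{gr}H\cap\mathbb B$. For complex $s,t$ with $|s|+|t|=1$, consider the set $\{sy-tx\mid(x,y)\in\mathcal C\}$. If $s,t\ge0$, it is convex and absorbing in $E$. For all $s,t$, its complex absolutely convex hull is absorbing in $E+iE$. At $s=0$ both facts follow from strictness. By Baire's theorem, the closures of these absorbing sets contain balls about the origin. Hence the two quantities
$$\inf_{\xi\in E^*,\,\|\xi\|=1}h(s\xi,t\xi)\quad(s,t\ge0),\qquad
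\inf_{\xi\in E^*_{\mathbb C},\,\|\xi\|=1}\ \sup_{(x,y)\in\mathcal C}|s\xi(y)-t\xi(x)|$$
are positive. They are Lipschitz in $(s,t)$, so by compactness they have a common positive lower bound. Taking $(s,t)=(1,\lambda)/(1+|\lambda|)$ shows that this is also a lower bound for $\rho(\mathcal C)$. Theorem 6 gives 2.

If the test is passed only for $|\lambda|\ge1$, the same argument on $|t|\ge|s|$ gives $\rho_s(\mathcal C)>0$, and Theorem 7 applies.

Conversely, for $|\lambda|\ge1$ an exponentially decaying trajectory satisfies $-x_0=\sum_k\lambda^{-k-1}(x_{k+1}-\lambda x_k)$. For real $\lambda\ge1$, closedness of the graph gives $-x_0\in\mathcal I_\lambda$. For other $\lambda$, split the real and imaginary parts of the coefficients into positive and negative parts. Each of the four resulting sums lies in $\mathcal I_\lambda$, so $x_0$ lies in its complex span. ∎

For unconstrained systems on Hilbert spaces, the controllability test is classical [15]. Convex processes on Banach spaces were treated in [6] by means of the Krein–Rutman theorem for cones with interior points. The hypotheses of Theorem 8 involve no such cone.

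## V. Informativity of noisy data

We can now solve Problem 1 and give the upper bounds for Problem 2. By (1), the margins of $\mathcal D$ are expressed directly in terms of the measurements.

**Theorem 9.** *Let $\mathcal D\subseteq\mathbb B$ be finite and $\varepsilon>0$. The following are equivalent:*

1. *$\mathcal D$ is informative for reachability at level $\varepsilon$.*
2. *$\mathcal D$ is informative for null-controllability at level $\varepsilon$.*
3. *Every $H\in\Sigma^\varepsilon_{\mathcal D}$ is controllable in finitely many steps.*
4. *$\rho(\mathcal D)\ge\varepsilon$.*

*In this case, every convex process whose graph contains $\mathcal D$ is controllable in $q(\varepsilon)$ steps. For $0<\varepsilon'<\varepsilon$, every $H\in\Sigma^{\varepsilon'}_{\mathcal D}$ is controllable in $q((\varepsilon-\varepsilon')/2)$ steps. In both cases (11) holds with the stated number of steps.*

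*Furthermore, $\mathcal D$ is informative for stabilizability at level $\varepsilon$ if and only if $\rho_s(\mathcal D)\ge\varepsilon$. In that case (12), with $(\varepsilon-\varepsilon')/2$ in place of $\varepsilon$, holds for every $H\in\Sigma^{\varepsilon'}_{\mathcal D}$.*

**Proof.** Statement 3 implies 1 and 2. By Lemma 2, each of these implies 4.

Assume 4, so that $\varepsilon\le1$. Let $H\in\Sigma^{\varepsilon'}_{\mathcal D}$ with $\varepsilon'<\varepsilon$. Move each measurement by less than $\varepsilon'$ into $\operatorname{gr}H$, and call the resulting set $\mathcal D'$. Then $\mathcal C=\frac12\operatorname{conv}(\mathcal D'\cup\{0\})$ is an admissible subset of $\operatorname{gr}H$ with $\rho(\mathcal C)\ge(\varepsilon-\varepsilon')/2$. Theorem 6 gives the stated bounds.

As $\mathcal D$ is finite, each member of $\Sigma^\varepsilon_{\mathcal D}$ lies in $\Sigma^{\varepsilon'}_{\mathcal D}$ for some $\varepsilon'<\varepsilon$. This proves 3. If $\mathcal D\subseteq\operatorname{gr}H$, we use $\mathcal C=\operatorname{conv}(\mathcal D\cup\{0\})$ instead.

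For stabilizability, repeat the argument with $\rho_s$ and Theorem 7. ∎

**Example 10.** The scalar trajectory $0,1,-1,1$ gives $\mathcal D=\{(0,1),(1,-1),(-1,1)\}$. For a one-sided process, or for nonreal $\lambda$, the largest distance in (1) is $1$. For a two-sided process with real $\lambda$ it is $\max\{1,|1+\lambda|\}/(1+|\lambda|)$, which is smallest at $\lambda=-2$. The data are therefore informative for reachability exactly at the levels $\varepsilon\le1/3$.

By contrast, all pairs $(x,y)$ in the planar example of [1] satisfy $e_1^\top x\ge0$. Taking $\xi=e_1^\top$ and $\lambda\to\infty$ in (1) gives $\rho(\mathcal D)=0$. Those data are informative when exact, but at no positive noise level.

**Remark 11.** The horizon bound also applies to energy-bounded noise. Use the Euclidean norm, and let $Z$ be the matrix whose columns are the measured pairs, with $\|Z\|_2\le1$. Suppose that every convex process containing the columns of some $Z-\Delta$ with $\|\Delta\|_2<\varepsilon$ is reachable.

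Then $\mathcal C=\{Zv\mid v\ge0,\ \|v\|_2\le1\}$ has margin at least $\varepsilon/2$, so Theorem 6 applies. Otherwise, Lemma 2 gives a modal process that is not reachable and whose graph is within Euclidean distance less than $\varepsilon/\sqrt2$ of all points of $\mathcal C$. Project each column of $Z$ onto this graph. For a half-space with outer unit normal $\nu$, the perturbation has norm $\max_{c\in\mathcal C}\nu^\top c<\varepsilon$. For a subspace, splitting $v$ into its positive and negative parts gives $\|\Delta\|_2<\varepsilon$. Either case is a contradiction.

**Remark 12.** Let $\rho(\mathcal D)\ge\varepsilon$ and $q=q(\varepsilon)$. By the proofs of Lemma 5 and Theorem 6, the vectors $\Gamma(0,\dots,c,\dots,0)$ with $c\in\mathcal D$ positively span $\mathbb R^{n(q+1)}$. A positive spanning set of $\mathbb R^N$ contains one with at most $2N$ elements [16]. Hence some $O(n\varepsilon^{-2}\log(2/\varepsilon))$ of the measurements already generate a process that is controllable in $q$ steps.

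## VI. Sharpness of the bounds

It remains to show that the order of $q(\varepsilon)$ and the exponential factor in (11) cannot be avoided. The example is a shift register in which any entry may be decreased at will, measured in a suitable Euclidean norm.

**Theorem 13.** *There is an absolute constant $c_1>0$ such that, for all sufficiently small $\varepsilon>0$, there exist $n\ge c_1\varepsilon^{-2}\log(1/\varepsilon)$, a convex process $H$ on Euclidean $\mathbb R^n$ and a finite set $\mathcal D\subseteq\operatorname{gr}H\cap\mathbb B$ with the following properties:*

1. *$\mathcal D$ is informative for reachability at level $\varepsilon$.*
2. *Some state cannot be reached from the origin in fewer than $n$ steps.*
3. *Some state of norm one cannot be steered to the origin in fewer than $n$ steps. Every trajectory of at least $n$ steps from that state contains a state of norm at least $2^{n/3}$.*

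**Proof.** Put $\nu=13\varepsilon\le1/2$ and
$$m=\lfloor\nu^{-2}\log(1/\nu)\rfloor,\qquad n=2m+1,\qquad L=\lceil\nu m\rceil.$$

*The norm.* Let $E^*$ be the space of real forms of degree $2m$ in the variables $a,b$. Its Bombieri norm is given by
$$\Big|\sum_kg_ka^{2m-k}b^k\Big|_0^2=\sum_k\binom{2m}k^{-1}|g_k|^2.$$
This expression is invariant under unitary changes of variables [17, Sec. 12.1]. Put $z=(a+ib)/\sqrt2$ and $\bar z=(a-ib)/\sqrt2$. For $g=\sum_k\hat g_kz^k\bar z^{2m-k}$ define
$$\|g\|^2=\sum_kw_k^2|\hat g_k|^2,\qquad w_k=\binom{2m}k^{-1/2}e^{\nu\min\{|k-m|,L\}}.$$
This is a Euclidean norm, so the dual space $E$ is isometric to Euclidean $\mathbb R^n$. Since $e^{\nu L}\le e^\nu/\nu\le2/\nu$,
$$|g|_0\le\|g\|\le(2/\nu)|g|_0.\tag{14}$$
The weights are symmetric about $m$, and
$$w_{k+1}\ge e^\nu w_k\qquad(m\le k<2m).\tag{15}$$
To see this, write $k=m+j$. For $j<L$, the exponential factor gives (15). For $j\ge L$, the binomial factor contributes $\big((m+j+1)/(m-j)\big)^{1/2}\ge e^{j/m}\ge e^\nu$.

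*A division inequality.* Let $f=\sum_k\hat f_kz^k\bar z^{2m-1-k}$ be a real form of degree $2m-1$. Let $g=(\alpha a+\beta b)f$ with real $\alpha,\beta$ and $\alpha^2+\beta^2=1$. With $\omega=\alpha-i\beta$ and $\hat f_{-1}=\hat f_{2m}=0$, we have
$$\sqrt2\,\hat g_k=\omega\hat f_{k-1}+\bar\omega\hat f_k.\tag{16}$$
Put $v_k=\max\{w_k,w_{k+1}\}|\hat f_k|$ for $0\le k<2m$. Solving (16) from either end and using (15) gives
$$v_k\le\sqrt2\sum_{j>k}e^{-\nu(j-k-1)}w_j|\hat g_j|\quad(k\ge m),\qquad
v_k\le\sqrt2\sum_{j\le k}e^{-\nu(k-j)}w_j|\hat g_j|\quad(k<m).$$
The two ranges involve disjoint sets of indices $j$. Young's convolution inequality therefore gives $\|v\|_2\le\sqrt2\|g\|/(1-e^{-\nu})$. On the other hand, (16) applied to $af$ and $bf$ shows that both have norm at most $\sqrt2\|v\|_2$. As $1-e^{-\nu}\ge\nu/2$, we obtain
$$\|af\|+\|bf\|\le(8/\nu)\,\|(\alpha a+\beta b)f\|.\tag{17}$$

*The process.* For $x\in E$, let $x^{(k)}$ be its pairing with $a^{2m-k}b^k$. Define
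$$y\in H(x)\iff y^{(k)}\le x^{(k+1)}\quad(0\le k<2m),$$
and let $\mathcal C=\operatorname{gr}H\cap\mathbb B$. The support function of the intersection of a closed convex cone with the unit ball is the distance to the polar cone in the dual norm. Hence
$$h(\xi,\xi')=\min_f\big(\|\xi-af\|+\|\xi'-bf\|\big),\tag{18}$$
where $f$ ranges over the forms of degree $2m-1$ with nonnegative coefficients in $a,b$.

*One-sided processes.* Let $\|\xi\|=1$, and let $s,t\ge0$ with $s+t=1$. Put $\delta=h(s\xi,t\xi)$ and take a minimizer $f$ in (18). Then $\|(ta-sb)f\|\le\delta$. Since $s^2+t^2\ge1/2$, inequality (17) gives
$$1\le\delta+\|af\|+\|bf\|\le\delta+8\sqrt2\,\delta/\nu\le12\delta/\nu.$$
Thus every one-sided graph is at distance at least $\nu/12$ from some point of $\mathcal C$.

*Two-sided processes.* A two-sided graph lies in a hyperplane $\xi(y)=\xi'(x)$, with real $\xi,\xi'$ and $\|\xi\|+\|\xi'\|=1$. If $\mathcal C$ lies within $\delta$ of the graph, then $h(\xi,\xi')\le\delta$ and $h(-\xi,-\xi')\le\delta$. The corresponding minimizers $f,f'$ in (18) satisfy
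$$\|a(f+f')\|+\|b(f+f')\|\le2\delta.$$
The Bombieri norm is monotone on forms with nonnegative coefficients. By (14), it follows that $\|af\|+\|bf\|\le4\delta/\nu$. Hence $1\le\delta+4\delta/\nu$, and $\delta\ge\nu/5$.

We conclude that $\rho(\mathcal C)\ge\nu/12>\varepsilon$. A sufficiently fine finite net $\mathcal D$ of the compact set $\mathcal C$ has $\rho(\mathcal D)\ge\varepsilon$. By Theorem 9, this proves 1.

*Time and transient.* A trajectory from the origin satisfies $x_j^{(0)}\le x_0^{(j)}=0$ for $j\le2m$. This proves 2.

Next, choose $x_0$ of norm one with $x_0^{(2m)}=-\|b^{2m}\|\le-1$. Every trajectory from $x_0$ has $x_j^{(2m-j)}\le-1$ for $j\le2m$, so it does not reach the origin before time $n$. At time $m$, inequality (14) gives
$$\|x_m\|\ge\frac1{\|a^mb^m\|}\ge\frac\nu2\binom{2m}m^{1/2}\ge\frac{\nu\,2^m}{2\sqrt n}.$$
For small $\varepsilon$, this exceeds $2^{n/3}$. ∎

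## VII. Conclusions

We have characterized informativity of noisy data for reachability, null-controllability and stabilizability of conically constrained linear systems. The noise level $\varepsilon$ that the data tolerate determines the worst-case steering time, which is of order $\varepsilon^{-2}\log(1/\varepsilon)$. The worst-case transient is exponential in this time. Because the estimates do not involve the dimension, they also yield Hautus tests on Banach spaces.

Several questions remain. We have not optimized the absolute constants or studied the computation of the margins. The dimension in Theorem 13 grows as $\varepsilon$ decreases, and the sharp order in a fixed dimension is left open. For stabilizability, the logarithms of the transients in (12) and in Theorem 13 differ by a factor of order $\log(1/\varepsilon)$. Finally, when consecutive pairs share a measured state, their errors are related. The conditions of Theorem 9 then remain sufficient, but need not be necessary.
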